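\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

\title{Information Structure Determines the Price of\\ Global Jacobian Control in Agentic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global Jacobian bounds are a standard tool in robust training, and it has been argued that they cost agentic systems far more than they cost passive predictors. We determine this cost for convex losses, measured against the best policy that is robust to Euclidean perturbations of radius $\epsilon$. It is governed by which agents observe which parts of the state. Let $b=\gamma\epsilon/R$, where $\gamma$ is the Jacobian budget and $R$ is the radius of the joint action set. For a single agent, the cost is zero once $b\ge3$, in every state and action dimension. For a hierarchy of nested observations of height $h\ge2$, its worst case has order $b^{-1/(h-1)}$. If two agents share $\kappa$ coordinates and each also has a private observation, it stays above an absolute constant until $b$ reaches order $\sqrt\kappa$, and this order is sharp. The lower bounds hold on tasks where adversarially-aligned Jacobian constraints cost nothing. We also construct a team task on which every accurate policy has curvature of order at least $\kappa/\epsilon^2$ along an ascent direction inside the perturbation set, whatever regularizer produced it.
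\end{abstract}

\section{Introduction}
\label{sec:intro}

Learned agents increasingly act in groups and over several stages, each seeing only part of a state that an adversary may perturb. A common way to make their training robust is to bound the spectral norm of the state-action Jacobian everywhere. The bound removes policies from the hypothesis class, and the resulting increase in nominal risk is called the \emph{Price of Robustness}.

Mumcu and Yilmaz~\cite{mumcu} argue that this price is tolerable for passive prediction but severe for agents that must plan and coordinate. They propose Adversarially-Aligned Jacobian Regularization (AAJR), which limits sensitivity only along the ascent directions of the attack, and show that the resulting class contains the globally constrained one. An inclusion of classes does not say how large the price is. In particular, it does not say whether a global bound excludes any behavior that a \emph{robust} policy needs.

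There is a natural scale for this question. A robust policy may have to take opposite actions of size $R$ at two states $3\epsilon$ apart, so a budget of order $R/\epsilon$ is needed even in one dimension. In dimension $d$, averaging a robust policy over the perturbation ball shows that $\sqrt d\,R/\epsilon$ suffices for convex losses. For high-dimensional observations these budgets are far apart. We show that the position of a system between them is decided by its \emph{information structure}, the pattern of overlaps among the agents' observations.

Our contributions are the following; Theorem~\ref{thm:main} collects the first three.
\begin{itemize}
\item \textbf{No Excess Price for a Single Agent:} Every policy can be replaced by one with Jacobian norm at most $3R/r$ that is at least as good for all convex losses and all data distributions, provided the attack radius is reduced by $r$. A version holds in closed loop, so feedback from actions to states does not by itself create a price.

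\item \textbf{The Exact Exponent for Hierarchies and Planning:} For nested observations of height $h\ge2$, the worst-case excess price decays as $\gamma^{-1/(h-1)}$. The upper bound is independent of the dimensions and of the number of agents. No budget works for all heights.

\item \textbf{A Sharp Dimension Threshold for Coordination:} When two non-nested observations overlap in $\kappa$ coordinates, a budget of order $\sqrt\kappa\,R/\epsilon$ is necessary. Two agents, a least-squares loss and actions of constant dimension are enough to force this. The largest such overlap also gives a sufficient budget.

\item \textbf{A Limit on Decoupling Stability from Expressivity:} For such teams, accuracy can force large Jacobian amplification and large curvature along ascent directions close to the data.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Vector norms are Euclidean, matrix norms are spectral, and $B(s,r)$ is the closed ball of radius $r$ about $s$.

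\subsection{Teams and Information Structures}

There are $N$ agents and a state $s\in\R^d$. Agent $i$ observes the coordinates in a nonempty set $S_i\subseteq[d]$ and acts in a set $\cA_i$. Agents with the same observation can be merged, so we take the $S_i$ to be distinct. A \emph{team policy} is a map
\[
\pi(s)=\big(\pi_1(s_{S_1}),\dots,\pi_N(s_{S_N})\big)\in\cA:=\cA_1\times\dots\times\cA_N,
\]
and $\cF$ is the class of $C^1$ team policies. The case $N=1$ is the model of~\cite{mumcu}, where the peers enter through a context variable.

Two sets \emph{cross} if they intersect and neither contains the other. We use two invariants of the family $(S_i)$:
\begin{itemize}
\item the \emph{height} $h$, the largest number of sets in a chain $S_{i_1}\subsetneq\dots\subsetneq S_{i_h}$;
\item the \emph{crossing dimension} $\kappa$, the largest value of $|S_i\cap S_j|$ over crossing pairs, or $0$ if there is no such pair.
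\end{itemize}
Thus $\kappa=0$ means that any two observations are nested or disjoint. One example is a tree of supervisors who see everything their subordinates see. Another is a planner who acts $h$ times and remembers all earlier exogenous observations.

\subsection{Robust Risk and Jacobian Constraints}

A distribution $\mathcal D$ generates a state $s$ and a context $a$, and the team pays a loss $\cL(z,a)$ for the joint action $z$. The inner objective and the robust risk are
\[
g(\delta)=\cL(\pi(s+\delta),a),\qquad
\cR_\epsilon(\pi)=\E_{(s,a)\sim\mathcal D}\max_{\|\delta\|\le\epsilon}g(\delta).
\]
The nominal risk is $\cR_0$. Writing $J_\pi$ for the Jacobian of $\pi$, the globally constrained class is
\[
\cF_\gamma=\{\pi\in\cF:\ \|J_\pi(s)\|\le\gamma\text{ for all }s\}.
\]
The aligned class $\cF_{\rm ad}(\gamma)$ of~\cite{mumcu} requires only that $\|J_\pi(s+\delta_t)u_t\|\le\gamma$ almost surely. Here $\delta_t$ are the projected gradient ascent iterates started at $0$, and $u_t=\nabla g(\delta_t)/(\|\nabla g(\delta_t)\|+\varepsilon_0)$ for a fixed $\varepsilon_0>0$.

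\section{Problem Formulation}
\label{sec:problem}

\subsection{Excess Price of Global Sensitivity Control}

The Price of Robustness of~\cite{mumcu} is $\cT(\gamma)=\inf_{\cF_\gamma}\cR_0-\inf_{\cF}\cR_0$. Its aligned counterpart $\cT_{\rm ad}(\gamma)$ has $\cF_{\rm ad}(\gamma)$ in place of $\cF_\gamma$. We split the former as
\[
\cT(\gamma)=\Big(\inf_{\cF}\cR_\epsilon-\inf_{\cF}\cR_0\Big)+\mathcal E(\gamma),
\qquad
\mathcal E(\gamma):=\inf_{\cF_\gamma}\cR_0-\inf_{\cF}\cR_\epsilon .
\]
The first term is the damage that the adversary can inflict against the best defense. The \emph{excess price} $\mathcal E(\gamma)$ is positive exactly when the constraint does more damage, with no attack at all, than the adversary could.

A task is \emph{realizable} if some $\pi^\star\in\cF$ has $\cR_\epsilon(\pi^\star)=0$. Losses will be nonnegative, so the inner objective of $\pi^\star$ vanishes on the perturbation ball and every $u_t$ is zero. On a realizable task, therefore,
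\begin{equation}
\cT(\gamma)=\mathcal E(\gamma)\quad\text{and}\quad\cT_{\rm ad}(\gamma)=0\qquad\text{for all }\gamma>0.
\label{eq:realizable}
\end{equation}

\subsection{Standing Assumptions}

\begin{assumption}[Bounded convex actions]\label{as:actions}
Each $\cA_i$ is a nonempty compact convex subset of a finite-dimensional Euclidean space and lies in $B(0,R_i)$. We put $R^2=\sum_iR_i^2$ and assume $R>0$.
\end{assumption}

\begin{assumption}[Convex loss]\label{as:loss}
The loss is measurable, bounded and nonnegative. For every context $a$, the function $\cL(\cdot,a)$ is convex and $G$-Lipschitz on $\cA$.
\end{assumption}

Convexity concerns the action only. The inner objective need not be convex or concave, and $\mathcal D$ is arbitrary. For a fixed information structure, the quantity we study is
\[
P(b)=\sup\frac{\mathcal E(\gamma)}{GR},
\]
where the supremum is over all tasks satisfying the assumptions and all $\gamma,\epsilon>0$ with $\gamma\epsilon/R=b$.

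\section{Local Averaging with Dimension-Free Sensitivity}
\label{sec:method}

\subsection{Surrogate Policies}

Call $\tilde\pi\in\cF$ an \emph{$(r,\zeta)$-surrogate} of $\pi\in\cF$ if
\[
\dist\big(\tilde\pi(s),\,\conv\pi(B(s,r))\big)\le\zeta R\qquad\text{for all }s\in\R^d.
\]
This definition involves neither the loss nor the data.

\begin{proposition}[Surrogates inherit robustness]
\label{prop:surrogate}
If $\tilde\pi$ is an $(r,\zeta)$-surrogate of $\pi$ and $r\le\epsilon$, then $\cR_{\epsilon-r}(\tilde\pi)\le\cR_\epsilon(\pi)+\zeta GR$.
\end{proposition}

\begin{proof}
For $\|\delta\|\le\epsilon-r$, the action $\tilde\pi(s+\delta)$ is within $\zeta R$ of a convex combination of actions in $\pi(B(s,\epsilon))$. Apply Assumption~\ref{as:loss}.
\end{proof}

\subsection{A Lipschitz Selection Theorem}

A \emph{kernel of range $\rho$} assigns to each point $x$ a finitely supported probability measure $Q_x$ on $B(x,\rho)$. It acts on functions by $Qf(x)=\E_{Y\sim Q_x}f(Y)$. The next theorem avoids the factor $\sqrt d$ of convolution by adapting the kernel to $f$. Its variational problem is a close variant of the convex-envelope formula for Kirszbraun extensions in~\cite{azagra}. We apply it to a map with no regularity and show that the minimizer is local.

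\begin{theorem}[Dimension-free local averaging]
\label{thm:selection}
Let $f:\R^d\to\R^m$ be any map with $\|f(x)\|\le R$ for all $x$, and let $\gamma>0$. There is a kernel $Q$ of range $5R/(2\gamma)$ such that $Qf$ is $\gamma$-Lipschitz.
\end{theorem}

\begin{proof}
By rescaling, assume $R=\gamma=1$. Every point of $\R^d$ is within $1/2$ of the lattice $Z=d^{-1/2}\mathbb Z^d$.

\textbf{Construction.} For a probability measure $\mu$ on $Z$ with finite second moment and $Y\sim\mu$, write $\bar y=\E Y$ and $w=\E f(Y)$. Let $Q_x$ minimize
\[
\E\|Y-x\|^2+\|\bar y-x\|^2+\|w\|^2 .
\]
A minimizer exists. Indeed, a minimizing sequence has bounded second moments and hence a weakly convergent subsequence. Along it $\bar y$ and $w$ converge by uniform integrability, and Fatou's lemma handles the first term.

From now on $\bar y$ and $w$ refer to $Q_x$. Put
\[
p=2x-\bar y,\qquad \psi_x(y)=\|y-p\|^2+2\langle w,f(y)\rangle .
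\]
Mix $Q_x$ with the point mass at $y\in Z$. The derivative of the objective at mixing weight zero is $\psi_x(y)-\E_{Q_x}\psi_x$, and it must be nonnegative. It follows that every atom of $Q_x$ minimizes $\psi_x$ over $Z$.

\textbf{Range.} Choose $y_0\in Z$ with $\|y_0-p\|\le1/2$. Every atom $y$ satisfies
\[
\|y-p\|^2\le\tfrac14+2\langle w,f(y_0)-f(y)\rangle\le\tfrac{17}4 .
\]
Averaging the first inequality and using Jensen's inequality gives $\|\bar y-p\|^2\le\frac14+2\|w\|-2\|w\|^2\le\frac34$. Since $x$ is the midpoint of $p$ and $\bar y$, we get $\|y-x\|\le\sqrt{17}/2+\sqrt3/4<5/2$. In particular the support is finite.

\textbf{Lipschitz bound.} Let primes denote the same objects at $x'$. Add the inequalities $\E_{Q_x}\psi_x\le\E_{Q_{x'}}\psi_x$ and $\E_{Q_{x'}}\psi_{x'}\le\E_{Q_x}\psi_{x'}$. The second moments cancel, leaving
\[
\|w-w'\|^2\le\langle p-p',\bar y-\bar y'\rangle
=\|x-x'\|^2-\|(x-x')-(\bar y-\bar y')\|^2\le\|x-x'\|^2 .\qedhere
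\]
\end{proof}

The sign function on $\R$ shows that $5/2$ cannot be replaced by a number below $1$.

\subsection{Closed-Loop Implications}

Consider a state-adversarial Markov decision process~\cite{zhang} with states in $\R^d$, finitely many actions, Borel dynamics and a bounded measurable cost on trajectories. A Markov policy $\pi$ maps states to the probability simplex. At each step the adversary chooses $\|\delta\|\le\epsilon$, possibly at random and using the history, and the action is drawn from $\pi(s+\delta)$. Let $V_\epsilon(\pi)$ be the worst-case expected cost.

\begin{corollary}[Feedback creates no excess price]
\label{cor:mdp}
For every Borel Markov policy $\pi$ and $0<r\le\epsilon$, there is a Markov policy $\tilde\pi$ that is $5/(2r)$-Lipschitz in the Euclidean norm and satisfies $V_{\epsilon-r}(\tilde\pi)\le V_\epsilon(\pi)$.
\end{corollary}

\begin{proof}
Take $\tilde\pi=Q\pi$ from Theorem~\ref{thm:selection} with $R=1$. To make $Q$ Borel, replace $Q_x$ by the least-norm probability vector on the lattice points of $B(x,r)$ under which $\pi$ has mean $\tilde\pi(x)$. Given an adversary of radius $\epsilon-r$ against $\tilde\pi$, follow each of its moves by a draw from $Q_{s+\delta}$. This is an adversary of radius $\epsilon$ against $\pi$, and it produces the same law of states and actions.
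\end{proof}

\section{Theoretical Guarantees}
\label{sec:theory}

Theorem~\ref{thm:selection} cannot be applied directly to a team, because its kernel depends on the whole state. The following theorem describes what this obstacle costs.

\begin{theorem}[Classification by information structure]
\label{thm:main}
Under Assumptions~\ref{as:actions} and~\ref{as:loss}, the following hold for $b\ge1$.
\begin{enumerate}
\item \textbf{One agent, or disjoint observations.} If $\kappa=0$ and $h=1$, then $P(b)=0$ for $b\ge3$.
\item \textbf{Nested observations.} If $\kappa=0$ and $h\ge2$, then
\[
\frac{b^{-1/(h-1)}}{256(h-1)}\le P(b)\le20\,b^{-1/(h-1)} .
\]
The upper bound holds in every dimension. The lower bound holds whenever some chain of $h$ sets starts with a set of size at least $1024b^2$.
\item \textbf{Crossing observations.} If $\kappa\ge1$, then for every $\zeta\in(0,1]$,
\[
P(b)\ge2^{-13}\ \text{ for }b\le\frac{\sqrt\kappa}{512},
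\qquad
P(b)\le\zeta\ \text{ for }b\ge2N^{3/2}\Big(\frac{10}\zeta\Big)^h\sqrt\kappa .
\]
\end{enumerate}
Both lower bounds hold on realizable tasks. By~\eqref{eq:realizable}, they are lower bounds on $(\cT(\gamma)-\cT_{\rm ad}(\gamma))/(GR)$.
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:nested-upper} and~\ref{thm:cross-upper} and Proposition~\ref{prop:surrogate} with $r=\epsilon$; in part~2, take $\zeta=5(4/b)^{1/(h-1)}$. Choosing $r=\epsilon/2$ instead doubles the budget and gives the same guarantees under attacks of radius $\epsilon/2$. The lower bounds are Theorems~\ref{thm:nested-lower} and~\ref{thm:cross-lower}.

\paragraph{Conventions for the lower bounds.}
A \emph{message} from a finite set is written in a state coordinate as an integer multiple of $5\epsilon$. Rounding recovers it after any perturbation of norm at most $2\epsilon$. Unused coordinates are zero, unused agents have $\cA_i=\{0\}$ and $R_i=0$, and the context records all random choices. We set $\sgn(0)=1$.

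To prove realizability, it suffices to give a Borel team policy with zero loss for all $\|\delta\|\le2\epsilon$. Its convolution with a smooth density supported in $B(0,\epsilon)$ lies in $\cF$ and has $\cR_\epsilon=0$ by Jensen's inequality. On invalid messages the policy may take any fixed action.

\subsection{Hierarchies: The Exact Exponent}

\begin{theorem}[Surrogates for nested observations]
\label{thm:nested-upper}
Let $\kappa=0$ and $r,\zeta>0$. Every $\pi\in\cF$ has an $(r,\zeta)$-surrogate in $\cF_\gamma$ with $\gamma=4(5/\zeta)^{h-1}R/r$. If $h=1$, it has an $(r,0)$-surrogate in $\cF_{3R/r}$.
\end{theorem}

\begin{proof}
A constant policy works for $\zeta\ge2$, so assume $\theta:=\zeta/5\le1/2$. The \emph{level} of agent $i$ is the length of the longest chain whose largest set is $S_i$. Sets of equal level are incomparable and hence disjoint. Let $\pi^{(k)}$ collect the agents of level $k$, let $\bar R_k^2$ be the sum of their $R_i^2$, and put
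\[
\gamma_k=\frac{3R}{r}\,\theta^{1-k},\qquad \rho_k=\frac{5\bar R_k}{2\gamma_k}.
\]

\textbf{Construction.} We build kernels $Q_1,\dots,Q_h$ on $\R^d$ so that $f_i:=Q_{k-1}\cdots Q_1\pi_i$ depends only on $s_{S_i}$ whenever $i$ has level at least $k$. For each agent $i$ of level $k$, apply Theorem~\ref{thm:selection} to $f_i$ on $\R^{S_i}$ with Lipschitz constant $\gamma_k$. If $R_i=0$, use the identity kernel. Let $Q_k$ run these kernels independently on their disjoint blocks and fix all other coordinates. Its range is $\rho_k$.

If $j$ has level at least $k$, each of these blocks is either contained in $S_j$ or disjoint from it. So $Q_k$ maps functions of $s_{S_j}$ to functions of $s_{S_j}$, and the induction continues. Define a team policy $\hat\pi$ by $\hat\pi^{(k)}=Q_k\cdots Q_1\pi^{(k)}$. It takes values in $\cA$ by convexity.

\textbf{Sensitivity.} Each $\hat\pi^{(k)}$ is $\gamma_k$-Lipschitz because its blocks are disjoint. So $\hat\pi$ has Lipschitz constant at most $(\sum_k\gamma_k^2)^{1/2}\le2\gamma_h/\sqrt3\le\gamma$.

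\textbf{Accuracy.} By Cauchy--Schwarz, $\rho:=\sum_k\rho_k\le\frac{5r}6\cdot\frac2{\sqrt3}<r$. The map $\bar\pi=Q_h\cdots Q_1\pi$ satisfies $\bar\pi(s)\in\conv\pi(B(s,\rho))$. It need not be a team policy, but $\bar\pi^{(k)}=Q_h\cdots Q_{k+1}\hat\pi^{(k)}$, so
\[
\|\hat\pi^{(k)}(s)-\bar\pi^{(k)}(s)\|\le\gamma_k\sum_{l>k}\rho_l=\frac52\sum_{l=1}^{h-k}\theta^{l}\bar R_{k+l}.
\]
Take the $\ell_2$ norm over $k$. Minkowski's inequality gives $\|\hat\pi(s)-\bar\pi(s)\|\le\frac52\frac{\theta}{1-\theta}R\le\zeta R$.

Finally, convolve $\hat\pi$ with a smooth density supported in $B(0,r-\rho)$. This preserves the information structure and the Lipschitz bound. The result is an $(r,\zeta)$-surrogate because distance to a convex set is a convex function. When $h=1$, we have $\hat\pi=\bar\pi$ and the Lipschitz constant is at most $\gamma_1=3R/r$.
\end{proof}

Each level smooths at a scale on which the lower levels are nearly constant, and this costs a factor of order $1/\zeta$ per level. We now show that the cost is unavoidable. In the next task the last agent must read one faint coordinate, while the earlier agents insure the team against an attack on it.

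\begin{theorem}[Lower bound for a chain]
\label{thm:nested-lower}
Let $S_1\subsetneq\dots\subsetneq S_h$ with $h\ge2$. Suppose $b=\gamma\epsilon\ge1$ and $|S_1|\ge1024b^2$. There is a realizable task with $G=R=1$ and
\[
\cT(\gamma)\ge\frac{b^{-1/(h-1)}}{256(h-1)} .
\]
\end{theorem}

\begin{proof}
\textbf{Task.} Let $n\in[512b^2,1024b^2)$ be a power of two. Write $n=q_1\cdots q_{h-1}$, where the $q_k$ are powers of two and $q_k\le q:=2n^{1/(h-1)}$. Index $n$ coordinates of $S_1$ by $[q_1]\times\dots\times[q_{h-1}]$. Draw $c\in\{\pm1\}^n$ and an index $\nu$ uniformly and independently. These $n$ coordinates hold $x=\rho c$, where $\rho=4\epsilon/\sqrt n$. The digit $\nu_k$ is a message in $S_{k+1}\setminus S_k$.

Let $I_k$ be the set of indices that agree with $\nu$ in the first $k-1$ digits, and let $n_k=|I_k|$. Agent $k$ knows $I_k$, and $I_h=\{\nu\}$. Its action is $z_k=R_kv_k/\sqrt{n_k}$ with $v_k\in[-1,1]^{n_k}$, whose entries we label by $I_k$ in lexicographic order. Take $R_h^2=1/2$ and $R_k^2=1/(2(h-1))$ for $k<h$. Define
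\[
A_k=\frac1{n_k}\sum_{j\in I_k}c_jv_{k,j},\qquad
B_k=\frac1{n_{k+1}}\sum_{j\in I_{k+1}}c_jv_{k,j},\qquad
\ell(z)=A_h+\sum_{k<h}(A_k-B_k).
\]
As a linear functional of $z_k$, the difference $A_k-B_k$ has squared norm $(q_k-1)/R_k^2$. So $\|\ell\|$ does not depend on the context, and
\[
\|\ell\|^2=2+2(h-1)\sum_{k<h}(q_k-1)\le2(h-1)^2q,
\qquad\text{whence}\qquad \|\ell\|\le64(h-1)\,b^{1/(h-1)} .
\]
The loss is $\cL=(\frac12-\ell(z))_+/\|\ell\|$.

\textbf{Realizability.} Let $v_{k,j}$ be the sign of the observed coordinate $j$. Then $B_k=A_{k+1}$, so $\ell=A_1$. A perturbation of norm at most $2\epsilon$ changes at most $4\epsilon^2/\rho^2=n/4$ signs. Hence $A_1\ge1/2$ and the loss is zero.

\textbf{Lower bound.} Let $\pi\in\cF_\gamma$ act on the unperturbed state. Since $v_k$ does not depend on $\nu_k$, averaging over this digit gives $\E B_k=\E A_k$. Therefore $\E\ell=\E[c_\nu z_h]/R_h$. Flipping $c_\nu$ moves the state by $2\rho$, so
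\[
\E\ell\le\gamma\rho/R_h=4\sqrt2\,b/\sqrt n\le1/4 .
\]
It follows that $\cR_0(\pi)\ge1/(4\|\ell\|)$.
\end{proof}

The factor $1/(h-1)$ weakens this bound for long chains. A second construction shows that no budget can serve all heights. It borrows the shrinking random sets used in lower bounds for online load balancing~\cite{azar}.

\begin{proposition}[No horizon-free budget]
\label{prop:horizon}
Let $S_1\subsetneq\dots\subsetneq S_h$ with $|S_1|\ge4^h$. There is a realizable task with $G=R=1$ such that $\cT(\gamma)\ge1/16$ whenever $\gamma\epsilon\le\sqrt h/96$.
\end{proposition}

\begin{proof}
Index $4^h$ coordinates of $S_1$ by $[4]^h$ and draw $\nu\in[4]^h$ uniformly. Write $\nu_1,\dots,\nu_{h-1}$ as messages and define $I_1,\dots,I_{h+1}$ and $n_k$ as before. No agent sees $\nu_h$. The sets $O_k=I_k\setminus I_{k+1}$ are disjoint. For $k\le h$, put $\omega_k=\sqrt{hn_k}/(8\epsilon)$, an integer multiple of $\omega_h$. Draw the coordinates $x_j$ independently and uniformly from $[0,T]$, where $T$ is the period of $\cos(\omega_h\,\cdot)$.

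Agent $k$ plays $z_k=v_k/\sqrt{hn_k}$ with $v_k\in[-1,1]^{n_k}$. Let $y_{k,j}=\cos(\omega_kx_j)$, and use the loss $(\|v-y\|_O-\frac14)_+$, where $\|\cdot\|_O$ is the seminorm of
\[
\langle v,v'\rangle_O=\sum_{k\le h}\frac1{hn_k}\sum_{j\in O_k}v_{k,j}v'_{k,j}.
\]
The policy $v_{k,j}=\cos(\omega_k(x_j+\delta_j))$ has $\|v-y\|_O\le\|\delta\|/(8\epsilon)\le1/4$ for $\|\delta\|\le2\epsilon$. So the task is realizable.

Now let $\pi\in\cF_\gamma$. Given the observation of agent $k$, the index $\nu$ is uniform in $I_k$, and each $j\in I_k$ lies in $O_k$ with probability $3/4$. Use this and integrate by parts in $x_\nu$. The boundary terms vanish because $\sin(\omega_kT)=0$, and we obtain
\[
\E\langle y,v\rangle_O=\frac3{4h}\sum_k\E[\cos(\omega_kx_\nu)v_{k,\nu}]
\le\frac{6\epsilon}{h}\,\E\sum_k\Big|\frac{\partial z_{k,\nu}}{\partial x_\nu}\Big|
\le\frac{6\gamma\epsilon}{\sqrt h}\le\frac1{16}.
\]
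Since $\|y\|_O\le1$ and $\E\|y\|_O^2=3/8$, we get $\E\|v-y\|_O\ge\E\langle y,y-v\rangle_O\ge5/16$. Thus $\cR_0(\pi)\ge1/16$.
\end{proof}

\subsection{Coordination: The Crossing-Dimension Threshold}

An attack can corrupt only a small fraction of many faint coordinates. In the next task two agents must demonstrate this by routing the corrupted coordinates to a small pool of servers. Concentrators~\cite{pinsker} reduce the count to local checks, as they do in the Kalton--Roberts theorem~\cite{kalton}. The checks are posed as a two-prover consistency test~\cite{fortnow}.

\begin{theorem}[Constant price for crossing observations]
\label{thm:cross-lower}
Let $S_1$ and $S_2$ cross, with $|S_1\cap S_2|=\kappa\ge4$. There is a realizable task with $G=4$ and $R=\sqrt2$ such that
\[
\cT(\gamma)\ge2^{-10}\qquad\text{whenever}\qquad\gamma\epsilon/R\le\sqrt\kappa/512 .
\]
The two actions have dimensions $12$ and $3$, and the loss is the square of an affine function of the actions.
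\end{theorem}

\begin{proof}
Let $n=4\lfloor\kappa/4\rfloor\ge\kappa/2$. We call $n$ of the shared coordinates \emph{jobs}, and introduce $n/4$ \emph{servers}.

\textbf{Routing graph.} Choose three independent uniformly random four-to-one maps $\sigma_1,\sigma_2,\sigma_3$ from jobs to servers. The edge $(j,t)$ joins job $j$ to server $\sigma_t(j)$. The probability that, for some $1\le k\le n/256$, some $k$ jobs have all their neighbors among $k$ servers is at most
\[
\sum_{1\le k\le n/256}\binom nk\binom{n/4}k\Big(\frac{4k}n\Big)^{3k}
\le\sum_{1\le k\le n/256}\Big(\frac{16e^2k}n\Big)^k\le\sum_{k\ge1}\Big(\frac{e^2}{16}\Big)^k<1 .
\]
Fix maps for which this does not happen. By Hall's theorem, every set $F$ of at most $n/256$ jobs can be matched to distinct servers. Fix one such matching $M(F)$ for each $F$. Number the twelve edges at each server, and let $p(j,t)\in[12]$ be the number of the edge $(j,t)$.

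\textbf{Task.} Draw $c\in\{\pm1\}^n$, a job $\nu$ and a test $t\in\{0,1,2,3\}$, uniformly and independently. The job coordinates hold $x=\rho c$, where $\rho=32\epsilon/\sqrt n$. Private messages are written in $S_1\setminus S_2$ and $S_2\setminus S_1$. Agent~2 always receives $(c,\nu)$. Agent~1 receives $\nu$ if $t=0$, and $(c,\sigma_t(\nu))$ otherwise.

The agents play $y\in\R^{12}$ and $v\in\R^3$ respectively, each with nonnegative entries summing to at most $1$. The loss is $\Lambda^2$, where
\[
\Lambda=\begin{cases}\frac12-c_\nu(y_1-\frac12)-(v_1+v_2+v_3),&t=0,\\[2pt] v_t-y_{p(\nu,t)},&t\in\{1,2,3\}.\end{cases}
\]
We have $|\Lambda|\le1$ and $\|\nabla\Lambda\|\le2$, so we may take $G=4$.

\textbf{Realizability.} Under a perturbation of norm at most $2\epsilon$, the set $F$ of jobs whose observed sign differs from $c$ has size at most $4\epsilon^2/\rho^2=n/256$. An agent whose message contains $c$ computes $M(F)$. It plays the indicator vector of the matching edge at its own job or server, and plays zero if there is none or if $F$ is too large. When agent~1 receives only $\nu$, it plays $y=e_1$ if the observed sign of coordinate $\nu$ is $+1$, and $y=0$ otherwise.

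For $t=0$, both $\frac12-c_\nu(y_1-\frac12)$ and $v_1+v_2+v_3$ equal the indicator of $\nu\in F$. For $t\ge1$, both $v_t$ and $y_{p(\nu,t)}$ equal the indicator of $(\nu,t)\in M(F)$. So $\Lambda=0$.

\textbf{Lower bound.} Let any team policy act on the unperturbed state, and put $\beta=\E[c_\nu y_1\mid t=0]$. Add the conditional expectations of $\Lambda$ over the four tests. The observation of agent~2 does not depend on $t$, so its action cancels:
\[
4\,\E\Lambda=\frac12-\beta-\sum_{l=1}^3\E[y_{p(\nu,l)}\mid t=l].
\]
For fixed $c$, the last sum is $1/n$ times a sum over all edges. Agent~1 has the same observation on the twelve edges of any one server, so these edges contribute at most $1$ in total. There are $n/4$ servers, and therefore
\begin{equation}
4\,\E\Lambda\ge\tfrac14-\beta .
\label{eq:count}
\end{equation}
When $t=0$, flipping $c_\nu$ moves the observation of agent~1 by only $2\rho$. For a policy in $\cF_\gamma$ this gives $\beta\le\gamma\rho$. The hypothesis implies $\gamma\epsilon\le\sqrt n/256$, so $\beta\le1/8$. Then~\eqref{eq:count} gives $\E\Lambda\ge1/32$, and hence $\E\Lambda^2\ge2^{-10}$.
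\end{proof}

Conversely, only the coordinates that crossing pairs share contribute a dimension factor.

\begin{theorem}[Surrogates for arbitrary observations]
\label{thm:cross-upper}
Let $\kappa\ge1$, $r>0$ and $\zeta\in(0,1]$. Every $\pi\in\cF$ has an $(r,\zeta)$-surrogate in $\cF_\gamma$ with $\gamma=2N^{3/2}(10/\zeta)^h\sqrt\kappa\,R/r$.
\end{theorem}

\begin{proof}
Let $W$ be the union of the intersections of all crossing pairs. Its size $w$ is at most $N^2\kappa$.

\textbf{Smoothing on $W$.} Let $\pi'(s)$ be the average of $\pi(s+y)$ over $y$ in the ball of radius $r/2$ in $\R^W$. Then $\pi'\in\cF$. By the divergence theorem, the derivative of $\pi'_i$ along a unit vector $e\in\R^W$ equals $(2w/r)\,\E[\langle e,U\rangle\,\pi_i(s+rU/2)]$, with $U$ uniform on the unit sphere of $\R^W$. Since $\E|\langle e,U\rangle|\le w^{-1/2}$, the map $\pi'_i$ is $(2R_i\sqrt w/r)$-Lipschitz in $s_W$.

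\textbf{Removing the crossings.} Replace the coordinates in $W$ by disjoint copies $C_1,\dots,C_N$, where $C_i$ is a copy of $S_i\cap W$. In the enlarged state space, let agent $i$ observe
\[
\hat S_i=(S_i\setminus W)\cup C_i\cup\bigcup\{C_j:\ S_j\subseteq S_i,\ S_j\not\subseteq W\}.
\]
If $S_i\subseteq W$, then $\hat S_i=C_i$ is disjoint from all the other new sets. Among the remaining agents, nested sets stay nested. Incomparable sets become disjoint, because their intersection lies in $W$ and so contains no $S_j\not\subseteq W$. The new structure therefore has no crossings and has height at most $h$.

Let $\hat\pi_i$ evaluate $\pi_i'$ on the coordinates $(S_i\setminus W)\cup C_i$. Theorem~\ref{thm:nested-upper} gives an $(r',\zeta/2)$-surrogate $\pi^\sharp$ of $\hat\pi$, where $r'=\zeta r/(4\sqrt w)$. Let $\iota$ be the linear map that fills every copy with the original coordinates, so that $\|\iota\|\le\sqrt N$. The restriction of $\iota(s)$ to $\hat S_i$ depends only on $s_{S_i}$. Hence $\tilde\pi=\pi^\sharp\circ\iota$ lies in $\cF$, and its Lipschitz constant is at most $4\sqrt N(10/\zeta)^{h-1}R/r'\le\gamma$.

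\textbf{Accuracy.} Given $\hat s\in B(\iota(s),r')$, let $s'$ agree with $s$ on $W$ and with $\hat s$ elsewhere. The Lipschitz bound in $s_W$ gives $\|\hat\pi(\hat s)-\pi'(s')\|\le2R\sqrt w\,r'/r=\zeta R/2$. Also $\pi'(s')\in\conv\pi(B(s,r))$, because $r'\le r/2$. So every point of $\conv\hat\pi(B(\iota(s),r'))$ is within $\zeta R/2$ of $\conv\pi(B(s,r))$, and $\tilde\pi(s)$ is within $\zeta R$ of it.
\end{proof}

\subsection{Stability: Accuracy Can Force Large Aligned Curvature}

On the preceding tasks AAJR avoids the price entirely. A small change to the loss shows that this cannot always happen if aligned control is to hold throughout the perturbation set.

\begin{theorem}[Limit on aligned control]
\label{thm:stability}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Whenever $\kappa\ge\kappa_0$, there is a task with a convex quadratic loss and $\inf_\cF\cR_\epsilon\le2^{-12}$ on which every $C^2$ team policy with $\cR_0(\pi)<2^{-10}$ satisfies, with probability at least $1/64$ over $(s,a)$,
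\[
\sup_\delta\|J_\pi(s+\delta)u\|\ge\frac{c_0\sqrt\kappa}\epsilon
\qquad\text{and}\qquad
\inf_\delta u^\top\nabla^2g(\delta)u\le-\frac{c_0\kappa}{\epsilon^2}.
\]
Here $\delta$ ranges over the points of $B(0,\epsilon)$ with $\nabla g(\delta)\ne0$, and $u=\nabla g(\delta)/\|\nabla g(\delta)\|$.
\end{theorem}

\begin{proof}
In the task of Theorem~\ref{thm:cross-lower}, add an independent fair bit $\xi\in\{0,1\}$ to the context. Use the loss $\Lambda^2+\tau\xi y_1$ with $\tau=2^{-11}$. The realizing policy now has robust risk at most $\tau/2$.

\textbf{Amplification.} If $\cR_0(\pi)<2^{-10}$, then $\E\Lambda<1/32$, and~\eqref{eq:count} gives $\beta>1/8$. Condition on $t=0$, and let $D\in[0,1]$ be the absolute change in $y_1$ caused by the perturbation $-2\rho c_\nu e_\nu$. Then $\E D\ge2\beta>1/4$, so $D\ge1/8$ with conditional probability at least $1/8$.

The inner objectives for $\xi=0$ and $\xi=1$ differ by $\tau y_1$. When $D\ge1/8$, at least one of them therefore changes by $\tau/16$ or more along this segment of length $2\rho$. So with probability at least $\frac14\cdot\frac18\cdot\frac12$, there is a point $\delta^\ast\in B(0,2\rho)$ with
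\[
\|\nabla g(\delta^\ast)\|\ge\lambda:=\frac\tau{32\rho}=\frac{\tau\sqrt n}{1024\,\epsilon}.
\]
By the chain rule, $\|\nabla g\|=\langle\nabla_z\cL,J_\pi u\rangle\le5\|J_\pi u\|$. Thus $\|J_\pi u\|\ge\lambda/5$ at $\delta^\ast$.

\textbf{Curvature.} Follow the unit-speed gradient flow of $g$ from $\delta^\ast$. Along it, the derivative of $g$ is $\|\nabla g\|$ and the derivative of $\|\nabla g\|$ is $u^\top\nabla^2g\,u$. Since $0\le g\le2$, the gradient norm must fall to $\lambda/2$ within time $4/\lambda$. By the mean value theorem, $u^\top\nabla^2g\,u\le-\lambda^2/8$ at some earlier time. Both points have norm at most $2\rho+4/\lambda=O(\epsilon/\sqrt\kappa)$, which is below $\epsilon$ for large $\kappa_0$.
\end{proof}

The stability guarantee of~\cite{mumcu} uses step sizes $\eta\le1/L_{\rm eff}$, where $L_{\rm eff}$ bounds the curvature along the ascent direction. On this task, any such bound that is valid from all starting points in the ball forces $\eta=O(\epsilon^2/\kappa)$. The theorem makes no claim about the single trajectory started at $\delta=0$.

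\section{Discussion and Remaining Questions}
\label{sec:discussion}

\textbf{Changing the Information Structure.} For a fixed number of agents and a fixed small excess price, the required budget has order $\sqrt{1+\kappa}\,R/\epsilon$. If agents with crossing observations pool them until no crossings remain, the budget becomes dimension-free. Communication is therefore an alternative to changing the regularizer.

\textbf{Smooth Losses and Per-Agent Budgets.} Suppose the task is realizable and the loss is nonnegative and $L$-smooth on the whole ambient action space. Its gradient then vanishes at its zeros, so an $(\epsilon,\zeta)$-surrogate of $\pi^\star$ has nominal risk at most $L\zeta^2R^2/2$. Squaring the loss in Theorem~\ref{thm:nested-lower} and applying Jensen's inequality gives the matching lower bound. The exact exponent for such tasks is thus $2/(h-1)$. Theorems~\ref{thm:nested-lower} and~\ref{thm:cross-lower} use the Lipschitz bound of only one agent, so they also hold when each agent is constrained separately.

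\textbf{Dependence on the Height.} The exponents in $b$ and $\kappa$ are sharp, but the dependence on $h$ and $N$ is not settled. The two bounds in part~2 of Theorem~\ref{thm:main} differ by a factor $O(h)$. At a fixed small excess price, we show that a chain needs $b=\Omega(\sqrt h)$ and that $b=e^{O(h)}$ suffices. Whether polynomial growth suffices is left open.

\textbf{Scope.} The results concern worst-case tasks, Euclidean attacks and losses that are convex in the action. They describe classes of functions, and give no bound on network size or training time. In particular, the kernel of Theorem~\ref{thm:selection} is defined by a global optimization. The oracle lower bounds for smoothing in~\cite{kornowski} suggest that it cannot be evaluated efficiently from black-box access.

\section{Related Work}
\label{sec:related}

\textbf{Aligned and global sensitivity control.}
The classes $\cF_\gamma$ and $\cF_{\rm ad}$, their prices, and the contrast between passive and agentic systems come from~\cite{mumcu}, which proves $\cT_{\rm ad}\le\cT$. For classification, Lipschitz score functions are known to fit separated data robustly~\cite{yang} and to express arbitrary decision boundaries~\cite{bethune}. Those arguments use distances to classes or rescale the scores, and they preserve decisions rather than the values of a general loss.

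\textbf{Lipschitz policies in reinforcement learning.}
Bukharin et al.~\cite{bukharin} motivate Lipschitz regularization of multi-agent policies by constructing near-optimal Lipschitz policies when rewards and transitions are Lipschitz. Their constant is measured in the $\ell_1$ norm on action distributions and grows with the number of actions and the accuracy. Corollary~\ref{cor:mdp} uses the Euclidean norm and compares with the robust value. It needs no regularity of the environment, and its constant depends only on $r$.

\textbf{Smoothing and selection.}
Randomized smoothing~\cite{duchi,cohen} respects every information structure, but loses a factor $\sqrt d$ when the noise must fit in the perturbation ball. Theorem~\ref{thm:cross-lower} shows that for crossing teams no method does better in order. Lasry--Lions regularization~\cite{lasry} is dimension-free for scalar functions. Lipschitz selectors for general convex sets have constants that grow with the dimension~\cite{przeslawski}. The closest precursor of Theorem~\ref{thm:selection} is the extension formula of Azagra, Le Gruyer and Mudarra~\cite{azagra}, which starts from a map that is already Lipschitz.

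\textbf{Team decision theory.}
In linear-quadratic-Gaussian teams, linear policies are optimal under partially nested information~\cite{ho} and can fail to be optimal otherwise~\cite{witsenhausen}. That failure comes from signaling through actions. Our teams are static and convex, and the obstruction comes from having to agree about a perturbed shared observation.

\section{Conclusion}
\label{sec:conclusion}

Relative to the best robust policy, a global Jacobian budget of order $R/\epsilon$ costs a single agent nothing. In a hierarchy of height $h$, the worst-case cost decays with exponent $1/(h-1)$ in the budget. For agents with crossing observations, it does not decay until the budget reaches the square root of the shared dimension. These results confirm that planning and coordination can make global control expensive, and they locate the cause in the distribution of information among the agents. Aligned constraints remove this cost on realizable tasks, but they cannot in general make the inner problem well conditioned throughout the perturbation set.

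\begin{thebibliography}{99}

\bibitem{azagra} D.~Azagra, E.~Le Gruyer and C.~Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canadian Mathematical Bulletin}, 64, 2021. arXiv:1810.10288.

\bibitem{azar} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18, 1995.

\bibitem{bethune} L.~B\'ethune, T.~Boissin, M.~Serrurier, F.~Mamalet, C.~Friedrich and A.~Gonz\'alez-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. In \emph{NeurIPS}, 2022. arXiv:2104.05097.

\bibitem{bukharin} A.~Bukharin, Y.~Li, Y.~Yu, Q.~Zhang, Z.~Chen, S.~Zuo, C.~Zhang, S.~Zhang and T.~Zhao. Robust multi-agent reinforcement learning via adversarial regularization: theoretical foundation and stable algorithms. In \emph{NeurIPS}, 2023. arXiv:2310.10810.

\bibitem{cohen} J.~Cohen, E.~Rosenfeld and J.~Z.~Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

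\bibitem{duchi} J.~Duchi, P.~Bartlett and M.~Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem{fortnow} L.~Fortnow, J.~Rompel and M.~Sipser. On the power of multi-prover interactive protocols. \emph{Theoretical Computer Science}, 134, 1994.

\bibitem{ho} Y.-C.~Ho and K.-C.~Chu. Team decision theory and information structures in optimal control problems, Part~I. \emph{IEEE Transactions on Automatic Control}, 17, 1972.

\bibitem{kalton} N.~J.~Kalton and J.~W.~Roberts. Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the AMS}, 278, 1983.

\bibitem{kornowski} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{lasry} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.

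\bibitem{mumcu} F.~Mumcu and Y.~Yilmaz. Robustness of agentic AI systems via adversarially-aligned Jacobian regularization. arXiv preprint, March 2026.

\bibitem{pinsker} M.~S.~Pinsker. On the complexity of a concentrator. In \emph{7th International Teletraffic Congress}, 1973.

\bibitem{przeslawski} K.~Przes{\l}awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Mathematical Journal}, 36, 1989.

\bibitem{witsenhausen} H.~S.~Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6, 1968.

\bibitem{yang} Y.-Y.~Yang, C.~Rashtchian, H.~Zhang, R.~Salakhutdinov and K.~Chaudhuri. A closer look at accuracy vs.\ robustness. In \emph{NeurIPS}, 2020.

\bibitem{zhang} H.~Zhang, H.~Chen, C.~Xiao, B.~Li, M.~Liu, D.~Boning and C.-J.~Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. In \emph{NeurIPS}, 2020.

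\end{thebibliography}

\end{document}
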